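# Finite switching and undecidability in a distributed algorithm for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Jing and Wang proposed a continuous-time algorithm by which agents on a fixed, strongly connected digraph solve a feasible system of linear inequalities asymptotically. We determine the graphs on which this conclusion can be strengthened to say that the set of violated inequalities eventually stops changing. For problems with polyhedral set constraints in arbitrary dimension, this holds for all data and initial states if and only if the weights satisfy detailed balance. On every other strongly connected graph, the algorithm can simulate any two-counter machine while converging exponentially, using a strictly feasible system in sufficiently high dimension and open sets of initial states. If such a graph has rational weights and the gain is rational, there is one system for which it is undecidable, given a rational initial state, whether the switching stops. The time of the last switch then has no computable bound.

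**Keywords:** Multi-agent systems; Linear inequalities; Detailed balance; Active set identification; Undecidability.

## I. Introduction

Consensus algorithms allow a network of agents to solve a problem of which each agent knows only a part. Combined with projections, they find a point in an intersection of convex sets, in discrete time [2] or in continuous time [3]. For linear equations on a fixed graph, the resulting flow is linear and time-invariant, so its behavior can be read from one matrix [4].

Lu, Jing and Wang [1] extended this approach to convex feasibility problems (CFPs). In their algorithm for linear inequalities, each agent responds to the inequalities that it currently violates. Their Theorem 6 gives asymptotic convergence on every strongly connected digraph. A natural improvement would be that the violated set eventually becomes constant. In the absence of set constraints, the tail of the trajectory would then be described by one matrix, as in [4].

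Existing results do not decide this. The identification theorems of optimization [5], [6] rely on a nondegeneracy condition, whereas all multipliers vanish at a solution of a CFP. Continuous conewise linear systems switch finitely often on bounded time intervals [7], but may switch forever on the half-line [8]. Undecidability is known for saturated linear iterations [9], for piecewise-constant vector fields [10], and for specially designed differential equations [11]. Those constructions choose the dynamics freely. Here the algorithm and the graph are prescribed, every trajectory converges, and only the inequalities may be chosen.

We obtain three results.

(1) Under detailed balance, the violated set is eventually constant for every feasible polyhedral problem. Unlike [5], [6], this requires no nondegeneracy. Unlike [7], it covers the infinite time horizon.

(2) Every strongly connected digraph without detailed balance can reproduce every system $\dot z=Bz-Dz^+$, with $B$ arbitrary and $D\ge0$ diagonal. The reproduction holds up to a change of time scale and an exponential damping factor, on an attracting subspace. This is in the spirit of Smale's theorem on competitive systems [12].

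(3) These systems simulate two-counter machines. Consequently the condition in (1) is exact. When it fails, the end of switching, the exact consensus state and the decay rate of a trajectory all lead to undecidable questions. The use of two alternately clocked registers is due to Branicky [11]. The additional task here is to realize it when each nonlinearity acts only on its own coordinate.

Section II collects the tools and states the problem. Section III treats centralized piecewise-linear systems, and Section IV transfers the results to networks. Examples and conclusions follow in Sections V and VI.

**Notation:** The vector $z^+$ is the entrywise positive part of $z$, and $\mathbf 1$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Signs take values in $\{-,0,+\}$.

## II. Preliminaries and problem formulation

### A. Graph theory

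Throughout, $\mathcal G$ is a fixed, strongly connected digraph on $n$ agents, with weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $L$. The left kernel of $L$ is spanned by a vector $w>0$ with $\sum_iw_i=1$. For stacked vectors, put $\langle x,y\rangle_w=\sum_iw_ix_i^Ty_i$. Since $w^TL=0$,
$$\langle x,(L\otimes I)x\rangle_w=\tfrac12\sum_{i,j}w_ia_{ij}\|x_i-x_j\|^2.\tag{1}$$
The graph is *detailed balanced* if $w_ia_{ij}=w_ja_{ji}$ for all $i,j$. Undirected graphs have this property.

**Lemma 1.** If $\mathcal G$ is not detailed balanced, there is a skew-symmetric matrix $(\theta_{ij})$ with $\sum_ja_{ij}\theta_{ij}=1$ for every $i$. It can be chosen rational if the weights are rational.

*Proof.* Consider the linear map $\theta\mapsto(\sum_ja_{ij}\theta_{ij})_i$ on skew-symmetric matrices. A vector $y$ orthogonal to its range satisfies $y_ia_{ij}=y_ja_{ji}$ for all $i,j$. Summing over $i$ gives $y^TL=0$, so $y$ is a multiple of $w$. Since detailed balance fails, $y=0$. Thus the map is onto. A solvable rational linear system has a rational solution. ∎

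### B. Gradient flows and counter machines

**Lemma 2** [13]. Let $\Psi$ be a $C^1$ semialgebraic function on an open subset of a Euclidean space. A solution of $\dot u=-\nabla\Psi(u)$ that stays in a compact subset of the domain has finite length. In particular, it converges to a critical point.

A *counter machine* has states $1,\dots,S$ and two counters with values in $\{0,1,2,\dots\}$. State $S$ is the halting state. Every other state has one of two instructions:

- increment a specified counter and go to a specified state;
- test a specified counter, go to one state if it is zero, and otherwise decrement it and go to another.

We write a configuration as $c\in\mathbb Z^{S+2}$. Its first $S$ entries are the indicator of the state, and its last two are the counters. The successor of a non-halting configuration is denoted by $c'$.

**Lemma 3** [15]. There is a counter machine for which halting from a given configuration is undecidable.

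Let $\chi(u)=2(u-\frac14)^+-2(u-\frac34)^+$. Let $J_j$ be the change of configuration in the increment or decrement branch at state $j$. If state $j$ tests the counter in position $k(j)$, let $J_j+J_j'$ be the change in the zero branch. Define
$$F(p)=p+\sum_{j<S}\chi(p_j)J_j+\sum_{j\text{ a test}}\chi(p_j-p_{k(j)})J_j'.$$
Expanding $\chi$ gives $F(p)=p+\sum_\nu\omega_\nu\,\ell_\nu(p)^+$, with rational vectors $\omega_\nu$ and rational affine functions $\ell_\nu$.

Suppose $\|p-c\|_\infty<1/8$ for a configuration $c$. Each argument of $\chi$ is then at distance less than $1/4$ from an integer that is at most $1$. Hence no $\ell_\nu(p)$ vanishes and, if $c$ is non-halting,
$$F(p)=c'+(p-c).\tag{2}$$
Thus $F$ performs one step without amplifying the error.

### C. Problem formulation

Agent $i$ knows the constraints $A_ix\le b_i$ and $x\in X_i$ on $x\in\mathbb R^m$.

**Assumption 1.** Each $X_i$ is a polyhedron, and the set $\mathbf X^*$ of points satisfying all constraints is nonempty.

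For a gain $\tau>0$, the algorithm of [1, Section VI] is
$$\dot x_i=\sum_ja_{ij}(x_j-x_i)-\tau\big(A_i^T(A_ix_i-b_i)^++x_i-P_{X_i}(x_i)\big).\tag{3}$$
Its right-hand side is globally Lipschitz. By [1, Theorem 6], all agents converge to a common point of $\mathbf X^*$. The *violated set* is
$$\mathcal I(t)=\{(i,k):(A_ix_i(t)-b_i)_k>0\}.$$
A trajectory *settles* if $\mathcal I$ is constant on some interval $[T,\infty)$. The infimum of such $T$ is its *settling time*. We ask on which graphs every trajectory settles.

All our counterexamples have $X_i=\mathbb R^m$ and $b_i=0$. They are also *strictly feasible*, meaning that some point satisfies every inequality strictly.

## III. Centralized piecewise-linear systems

### A. Gradient case

Let $\mathcal H$ be a finite set of linear functionals on a Euclidean space. Its *cells* are the closures of the regions cut out by the kernels of its nonzero members. The next proof begins with the radial projection familiar from work on Thom's gradient conjecture [14].

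**Proposition 1.** Suppose $\Phi$ is $C^1$ and equals $\frac12\langle x,H_Cx\rangle$ on each cell $C$, with $H_C$ self-adjoint. Along every solution of $\dot x=-\nabla\Phi(x)$, each member of $\mathcal H$ has eventually constant sign.

*Proof.* We use induction on the dimension. Dimension zero and the zero solution are trivial. Any other solution never vanishes, because $\nabla\Phi$ is Lipschitz. By homogeneity, $u=x/\|x\|$ satisfies
$$\dot u=-\nabla\Phi(u)+2\Phi(u)u=-\nabla\Psi(u),\qquad\Psi(x)=\Phi(x)/\|x\|^2.$$
By Lemma 2, $u\to u_*$, where $\nabla\Phi(u_*)=\mu u_*$ for some real $\mu$.

Let $O$ be the open cone on which the functionals not vanishing at $u_*$ have the same signs as at $u_*$. The solution eventually stays in $O$. The remaining functionals form a family $\mathcal H'$ on $u_*^\perp$.

Each cell $C'$ of $\mathcal H'$ determines a cell $C\ni u_*$ of $\mathcal H$ with $C\cap O=(\mathbb Ru_*+C')\cap O$. Continuity of $\nabla\Phi$ gives $H_Cu_*=\mu u_*$. Define $\Phi'(y)=\frac12\langle y,H_Cy\rangle$ for $y\in C'$. By self-adjointness,
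$$\Phi(\sigma u_*+y)=\tfrac12\mu\sigma^2+\Phi'(y)\qquad(y\perp u_*,\ \sigma u_*+y\in O).$$
Taking $\sigma=1$ shows that $\Phi'$ is well defined and $C^1$ near zero. By homogeneity, it is so everywhere.

The component $y$ of the solution therefore eventually solves $\dot y=-\nabla\Phi'(y)$. The induction hypothesis applies to $\mathcal H'$. ∎

### B. Non-gradient case

A *rectified system* is a system
$$\dot z=R(z):=Bz-Dz^+,\qquad z\in\mathbb R^N,\tag{4}$$
where $B$ is any real matrix and $D$ is diagonal and nonnegative. Coordinate $k$ is *rectified* if $D_{kk}>0$.

Fix a counter machine. We simulate it using scalar *clock variables*
$$\begin{aligned}
&\dot r=1,\qquad\dot g=4p_S,\qquad\dot f=2r+2g,\\
&\dot h=g-v-2(-h)^+,\qquad\dot v=1-2(-h)^+,\\
&\dot y_1=(2h-f)-y_1-y_1^+,\qquad\dot y_2=(3v-r)-y_2-y_2^+,
\end{aligned}\tag{5}$$
and *data variables* $p,q,\xi,\zeta\in\mathbb R^{S+2}$ and $\varphi_\nu\in\mathbb R$:
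$$\begin{aligned}
&\dot\zeta=q-\zeta,\qquad\dot p=(y_2\mathbf 1+\zeta-p)^+-y_2^+\mathbf 1,\\
&\dot\varphi_\nu=\ell_\nu(p)-\varphi_\nu-\varphi_\nu^+,\\
&\dot\xi=p+2\sum_\nu\omega_\nu(\ell_\nu(p)-\varphi_\nu)-\xi,\qquad\dot q=(y_1\mathbf 1+\xi-q)^+-y_1^+\mathbf 1.
\end{aligned}\tag{6}$$

One may view $h$ as the height of a ball that gains energy at every bounce. During each descent, $q$ is copied into $p$. During each ascent, $F(p)$ is copied into $q$. The flights lengthen, so the copying errors are summable. When the machine halts, the floor falls away and the bouncing ends.

To put (5)–(6) in the form (4), multiply all constant terms by a new variable $z_0$ with $\dot z_0=0$. Use $(-h)^+=h^+-h$, and replace $v,q,p$ by
$$v-h,\qquad\hat q=y_1\mathbf 1+\xi-q,\qquad\hat p=y_2\mathbf 1+\zeta-p.$$
The derivative of $v-h$ is linear. In the derivatives of $\hat q$ and $\hat p$, the terms $y_i^+$ cancel, leaving linear terms minus $\hat q^+$ and $\hat p^+$, respectively. We obtain a rational rectified system whose rectified coordinates are $h,y_1,y_2,\varphi_\nu,\hat q,\hat p$.

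We repeatedly use the following facts about $\dot y=U(t)-y-y^+$. Its solutions depend monotonically on $U$ and satisfy $|y|\le\max(|y(0)|,\sup|U|)$. For constant $U$, they converge to $U-U^+/2$ at exponential rate at least $1$.

For a small constant $\eta$, call a clock state *ready* if $r>0$ and
$$\begin{gathered}|v|\le\eta r,\qquad|g|\le4\eta r,\qquad|f-r^2|\le4\eta r^2,\\0.81r^2\le2h\le0.9r^2,\qquad-r^3\le y_1,y_2\le-r^{2/3}.\end{gathered}$$
Starting from a ready state with $r=T$, we describe time intervals in the scaled variable $s=r/T\ge1$. Dots still denote derivatives in $t$. Gate $i$ is *open* if $y_i\ge T^{2/3}$ and *closed* if $y_i\le-T^{2/3}$.

**Lemma 4.** Let $\eta\in(0,1/8)$ be sufficiently small and $T$ sufficiently large. Start (5) at a ready state with $r=T$, and let $p_S$ be any continuous function with $|p_S|\le\eta$. There are $s_1\in[1.95,2]$ and $s_2\in[20,25]$ such that:

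(a) gate 1 is closed on $[1,s_1]$ and open on $[3,4]$;

(b) gate 2 is closed on $[1,1.4]\cup[s_1,s_2]$ and open on $[1.6,1.8]$;

(c) $h\le-1$ somewhere in $(1.8,s_1)$, and the state at $s_2$ is ready.

*Proof.* The bounds on $g$ and $f-r^2$ persist by integration. Put
$$\rho=\sqrt{2h(0)}/T\in[0.9,0.95],\qquad s_b=1+\rho,\qquad\bar\rho=e^\pi\rho\in[20.8,22].$$
While $h>0$, we have $\ddot h=4p_S-1=-1+O(\eta)$. Thus $h$ reaches zero at $s=s_b+O(\eta)$, with speed $W=(\rho+O(\eta))T$.

While $h\le0$, we have $\ddot h-2\dot h+2h=4p_S-1$. If $t'$ is the time since impact, the solution of this linear equation is $-We^{t'}\sin t'+O(1)$ in $C^1[0,4]$. Hence $h$ falls below $-1$ and returns to zero at $t'=\pi+O(1/T)$, with speed $e^\pi W+O(1)$.

Let $s_2$ be the next zero of $v$. Up to errors $O(\eta+1/T)$, uniform in $\rho$, we obtain $s_2=s_b+\bar\rho$ and the following gate inputs.

| | $(2h-f)/T^2$ | $(3v-r)/T$ |
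|---|---|---|
| Before the bounce | $\rho^2-(s-1)^2-s^2$ | $2s-3$ |
| After the bounce | $(s-s_b)(2\bar\rho-s+s_b)-s^2$ | $3(s-s_b-\bar\rho)-s$ |

During the bounce, $2h-f\le-f$ and $h,v=O(T)$.

Set $s_1=s_b+0.05$. The first input is negative on $[1,s_1]$: the tabulated value is below $-0.09$ before the bounce, and at most $44(0.05)-1.9^2<0$ after it. It is positive on $[3,4]$ and negative at $s_2$. The second input is negative on $[1,1.4]\cup[s_1,s_2]$ and positive on $[1.6,1.8]$.

These signs hold with uniform margins, and so persist on slightly larger intervals within $[1,s_2]$. Throughout, $|y_i|\le T^3$. By comparison, each gate takes the sign of its input, with magnitude at least a positive constant times $T$, within time $O(\log T)$. A closed gate stays closed under such a negative input. This proves (a), (b) and the required bounds on $y_i$ at $s_2$.

Finally, at $s_2$ we have $v=0$ and
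$$2h/r^2=\big(\bar\rho/(s_b+\bar\rho)\big)^2+O(\eta+1/T).$$
The main term lies in $(0.83,0.85)$, so the state is ready. ∎

Let $\Lambda(z)=p_S-z_0/2$, a rational linear functional of $z$.

**Proposition 2.** From a configuration $c$ one can compute a rational point $z^c$ such that every solution starting sufficiently near $z^c$ has the following properties.

(a) If the machine does not halt from $c$, then $\Lambda(z(t))<0$ for all $t$. Each of $h\ge1/2$ and $h\le-1/2$ occurs at arbitrarily large times.

(b) If it halts after $k$ steps, then $\Lambda(z(t))>0$ eventually. Every rectified coordinate tends to a nonzero, possibly infinite, limit, and $h\to+\infty$. If $k\ge1$, then $h<0$ at some time $t\ge k$.

*Proof.* By homogeneity we may normalize $z_0=1$. Say that a state *encodes* $c$ if its clock is ready, all data variables are at most $\sqrt r$ in absolute value, $\|c\|_\infty\le r^{1/3}$, and
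$$d:=\max\{\|q-c\|_\infty,|p_S|\}\le\eta/2.$$
Consider such a state with $r=T\ge T_0$ and $q=q^0$, where $T_0\ge8/\eta$ is a large constant depending on the machine. Call a quantity *negligible* if it is $O(e^{-c_0T})$ for a constant $c_0>0$.

Since the positive part is nondecreasing and 1-Lipschitz,
$$\dot p_j=\vartheta_j(t)(\zeta_j-p_j),\qquad\dot q_j=\vartheta_j'(t)(\xi_j-q_j),\qquad\vartheta_j,\vartheta_j'\in[0,1].\tag{7}$$
While the data variables are bounded by $T^{2/3}/2$, these coefficients equal $0$ when the corresponding gate is closed and $1$ when it is open.

*Step 1: a non-halting configuration.* Work on the maximal initial part of the cycle on which this data bound and $|p_S|\le\eta$ hold. Lemma 4 applies there, after extending $p_S$ by a constant. The estimates below give both bounds strictly, so they hold on all of $[1,s_2]$.

On $[1,s_1]$ we have $q=q^0$. Hence $\zeta$ and $p$ are bounded by $\sqrt T$, and $\varphi_\nu$ and $\xi$ are $O(\sqrt T)$. The register $p$ does not move before $s=1.4$, and $\zeta-q^0$ is negligible on $[1.4,s_1]$. Since $c_S=0$, equation (7) shows that $|p_S|$ exceeds $d$ by at most a negligible amount. Gate 2 is open on $[1.6,1.8]$, so $p-q^0$ is negligible on $[1.7,s_1]$.

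On $[s_1,s_2]$, the register $p$ has a constant value $\bar p$. In turn, $\varphi_\nu$, $\xi$, $q$ and $\zeta$ remain $O(\sqrt T)$. Each $\varphi_\nu$ converges exponentially to $\ell_\nu(\bar p)-\ell_\nu(\bar p)^+/2$, so $\xi-F(\bar p)$ is negligible from $s=3$ on. Gate 1 is open on $[3,4]$. By (7), $q-F(\bar p)$ is negligible from $s=4$ on, and then so is $\zeta-F(\bar p)$ at $s_2$.

Thus all data variables are $O(T^{1/3})$ at $s_2$, and $\|c'\|_\infty\le T^{1/3}+1$. By (2), the new size and error satisfy
$$T'\ge20T,\qquad d'\le d+1/T.\tag{8}$$
The state at $s_2$ therefore encodes $c'$, provided $d'\le\eta/2$.

*Step 2: a halting configuration.* Now work on the maximal interval on which $h>0$, $p_S\ge-\eta$, and the data variables are bounded by $T^{2/3}/2$. There,
$$\dot v=1,\qquad\tfrac{d}{dt}(2h-f)=-2(v+r)<0,$$
regardless of $p_S$. Hence gate 1 stays closed, while gate 2 is closed on $[1,1.4]$ and open from $1.6$ on.

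As in Step 1, the data variables are $O(\sqrt T)$, we have $p_S>-\eta$, and $p-q^0$ is negligible for $s\ge1.7$. Up to $s=1.7$,
$$2h/T^2\ge0.32-O(\eta),\qquad\dot h/T\ge-0.7-O(\eta).$$
Afterwards $p_S\ge7/8$, so $\ddot h\ge5/2$ and
$$2h/T^2\ge0.32-0.49/2.5-O(\eta)>0.$$
The maximal interval is therefore infinite. It follows that $h,y_2,\hat p\to+\infty$ and $y_1,\hat q\to-\infty$. Also $p\to q^0$, so each $\varphi_\nu$ has a nonzero limit, because $\ell_\nu(q^0)\ne0$.

*Step 3: initialization.* Choose an integer $T>\max(T_0,\|c\|_\infty^3)$. Define $z^c$ by
$$z_0=1,\quad r=T,\quad f=T^2,\quad h=0.42T^2,\quad y_1=y_2=-T,\quad q=c,$$
with $g,v,p,\xi,\zeta,\varphi_\nu$ equal to zero. After normalization, all nearby states encode $c$ with $d\le\eta/4$.

By (8), the later errors add up to at most $2/T_0\le\eta/4$. Step 1 can therefore be repeated until a halting configuration is reached, or forever if none is. Each repetition contains a bounce at least one time unit after its start. Together with Step 2, this gives (a) and (b). ∎

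## IV. The distributed algorithm

### A. Graphs with detailed balance

**Theorem 1.** Under Assumption 1, if $\mathcal G$ is detailed balanced, every trajectory of (3) settles.

*Proof.* In the inner product $\langle\cdot,\cdot\rangle_w$, system (3) is the gradient flow of
$$\Phi(x)=\frac14\sum_{i,j}w_ia_{ij}\|x_i-x_j\|^2+\frac\tau2\sum_iw_i\Big(\|(A_ix_i-b_i)^+\|^2+\|x_i-P_{X_i}(x_i)\|^2\Big).$$
Projection onto a polyhedron is piecewise affine. Thus $\Phi$ is $C^1$ and quadratic on each of finitely many polyhedra covering the space. Collect the affine functions defining these polyhedra, together with all $(A_ix_i-b_i)_k$.

Translate the limit of the trajectory to the origin. The collected functions that do not vanish there have eventually constant sign. Let $\mathcal H$ consist of the others. Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, near the origin $\Phi$ is a quadratic form on each cell of $\mathcal H$. Apply Proposition 1 to its homogeneous extension and the tail of the trajectory. ∎

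### B. Graphs without detailed balance

The local terms in (3) are gradients. The skew-symmetric part of $B$ in (4) must therefore come from the graph, and Lemma 1 supplies it.

**Theorem 2.** Suppose $\mathcal G$ is not detailed balanced. Fix $\tau>0$ and a rectified system (4). There exist:

- a strictly feasible system $A_ix\le0$ in variables $x=(u,\sigma)\in\mathbb R^{m-1}\times\mathbb R$, for some $m$;
- matrices $E_i$ with $E_i^TE_i=I_N$ and $[E_1\ \cdots\ E_n]$ of full column rank;
- positive constants $\varepsilon\le1$, $\lambda,\gamma,\mu,C$,

such that every trajectory of (3) with $\min_i\sigma_i(0)>C\|u(0)\|_w$ has the following properties.

(a) Every $x_i(t)$ is $O(e^{-\mu t})$.

(b) Each inequality of agent $i$ is either violated at all times or is a positive multiple of $(E_i^Tu)_k\le0$ for a rectified coordinate $k$. Every rectified $k$ occurs.

(c) There is a solution $z$ of (4) such that
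$$\|e^{\lambda t}E_i^Tu_i(t)-z(\varepsilon t)\|\le C\Delta e^{-\gamma t}\quad\text{for all }i\text{ and }t\ge0.\tag{9}$$
Here $\Delta$ is the distance from $u(0)$ to the subspace $\{(E_1z,\dots,E_nz):z\in\mathbb R^N\}$.

If the weights, $\tau$, $B$ and $D$ are rational, then $A_i$ and $E_i$ can be chosen rational.

*Proof. Step 1: the local matrices.* Write $B=B_s+\Omega$, with $B_s$ symmetric and $\Omega$ skew-symmetric. Using Lemma 1, define a symmetric block matrix $G$ by
$$G_{ii}=I,\qquad G_{ij}=\tfrac12I+\varepsilon\theta_{ij}\Omega\quad(i\ne j).$$
It is positive definite for small $\varepsilon$. Choose $E_i$ with $E_i^TE_j=G_{ij}$, and put
$$Y_i=\sum_ja_{ij}(E_j-E_i)-\varepsilon E_iB.$$
Since $\sum_ja_{ij}\theta_{ij}=1$, the matrix
$$E_i^TY_i=-\tfrac12\Big(\sum_ja_{ij}\Big)I-\varepsilon B_s$$
is symmetric. Hence, for any $\kappa>0$, the matrix
$$M_i=Y_iE_i^T+E_iY_i^T-E_i(E_i^TY_i)E_i^T+\kappa(I-E_iE_i^T)$$
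is symmetric and satisfies $M_iE_i=Y_i$. Consider the auxiliary network
$$\dot{\tilde u}_i=\sum_ja_{ij}(\tilde u_j-\tilde u_i)-M_i\tilde u_i-\varepsilon E_iD(E_i^T\tilde u_i)^+.\tag{10}$$

*Step 2: attraction.* Write $\tilde u_i=E_iz_i+\varrho_i$ with $E_i^T\varrho_i=0$. Substitution gives
$$\dot{\tilde u}_i=\sum_ja_{ij}E_j(z_j-z_i)+\varepsilon E_iR(z_i)+\sum_ja_{ij}(\varrho_j-\varrho_i)-E_iY_i^T\varrho_i-\kappa\varrho_i.$$
Let $\bar z=\sum_iw_iz_i$ and $\delta_i=z_i-\bar z$. Apply $E_i^T$ and $I-E_iE_i^T$ to this identity. Since $R$ is Lipschitz,
$$\begin{aligned}
\dot\delta&=-\tfrac12(L\otimes I)\delta+O(\varepsilon\|\delta\|_w+\|\varrho\|_w),\\
\dot\varrho&=-\kappa\varrho+O(\|\delta\|_w+\|\varrho\|_w),\\
\dot{\bar z}&=\varepsilon R(\bar z)+O(\|\delta\|_w+\|\varrho\|_w),
\end{aligned}$$
with constants independent of $\varepsilon\le1$ and $\kappa$.

By (1) and connectivity, there is $\gamma>0$ such that $\langle\delta,(L\otimes I)\delta\rangle_w\ge4\gamma\|\delta\|_w^2$ whenever $\sum_iw_i\delta_i=0$. For $V=\|\delta\|_w^2+\|\varrho\|_w^2$, this yields
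$$\tfrac12\dot V\le-(2\gamma-C_1\varepsilon)\|\delta\|_w^2+C_1\|\delta\|_w\|\varrho\|_w-(\kappa-C_1)\|\varrho\|_w^2.$$
Choose $\varepsilon$ small and $\kappa$ large, so that $\dot V\le-2\gamma V$ and $\varepsilon\operatorname{Lip}(R)\le\gamma/2$. Then $\sqrt{V(t)}\le C_2\Delta e^{-\gamma t}$, where $\Delta$ is computed from $\tilde u(0)$.

Let $z^{(T)}$ solve $\dot z=\varepsilon R(z)$ with $z^{(T)}(T)=\bar z(T)$. Gronwall's inequality, applied backward in time, gives
$$\|z^{(T)}(t)-\bar z(t)\|\le C_3\Delta\int_t^Te^{\gamma(t'-t)/2}e^{-\gamma t'}dt'\le\frac{2C_3}{\gamma}\Delta e^{-\gamma t}\qquad(t\le T).$$
Take $T\to\infty$ along a sequence for which $z^{(T)}(0)$ converges. We obtain a solution $z$ of (4) with
$$\|E_i^T\tilde u_i(t)-z(\varepsilon t)\|\le C_4\Delta e^{-\gamma t}.\tag{11}$$

*Step 3: realization by inequalities.* Choose $\lambda>0$ with $Q_i:=M_i+\lambda I\succeq I$ for all $i$. By homogeneity, $u=e^{-\lambda t}\tilde u$ solves
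$$\dot u_i=\sum_ja_{ij}(u_j-u_i)-Q_iu_i-\varepsilon E_iD(E_i^Tu_i)^+.\tag{12}$$
Taking the weighted inner product with $u$ and using (1) gives $\|u(t)\|_w\le e^{-t}\|u(0)\|_w$.

Factor $Q_i=2\tau K_i^TK_i$, adding zero rows so that all $K_i$ have the same number $l$ of rows. Choose $\alpha>0$ with $\mu:=2\tau l\alpha^2\le1$. Give agent $i$ the inequalities
$$K_iu+\alpha\sigma\mathbf 1\le0,\qquad-K_iu+\alpha\sigma\mathbf 1\le0.\tag{13}$$
For each rectified $k$, also give it finitely many inequalities $\beta(E_i^Tu)_k\le0$, whose coefficients $\beta>0$ satisfy $\tau\sum\beta^2=\varepsilon D_{kk}$.

While all inequalities (13) are violated, the cross terms between $u$ and $\sigma$ cancel. Algorithm (3) then consists of (12) and $\dot\sigma=-L\sigma-\mu\sigma$. Consequently
$$\sigma_i(t)\ge e^{-\mu t}\min_j\sigma_j(0).$$
For sufficiently large $C$, the initial condition ensures $\alpha\sigma_i(t)>\|K_iu_i(t)\|_\infty$ for all $t$. Thus the inequalities (13) stay violated. This proves (a) and (b), and (11) gives (c).

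For strict feasibility, take any $z^\circ$ whose rectified coordinates are negative. By full column rank, some $u$ satisfies $E_i^Tu=z^\circ$ for every $i$. Then choose $\sigma$ sufficiently negative.

Finally, suppose the data are rational, and choose $\theta,\varepsilon,\kappa,\lambda,\alpha$ rational. A positive rational $a/b$ is the sum of $ab$ copies of $(1/b)^2$. Together with the $LDL^T$ factorization, this shows that every rational positive definite matrix is $K^TK$ for a rational rectangular $K$. All the factorizations above can therefore be made rational. ∎

**Theorem 3.** Suppose $\mathcal G$ is not detailed balanced, and let $\tau>0$. For every counter machine, there are a strictly feasible system $A_ix\le0$ and initial states $x^c$, indexed by configurations, with the following property. Every trajectory of (3) starting sufficiently near $x^c$ converges exponentially to zero, and it settles if and only if the machine halts from $c$.

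If the weights and $\tau$ are rational, there is one such system, with rational coefficients, for which:

(a) it is undecidable whether the trajectory from a given rational initial state settles;

(b) no total computable function of the rational initial state bounds the settling times of the trajectories that settle.

*Proof.* Apply Theorem 2 to the system of Proposition 2. Let $x_i^c=(E_iz^c,\sigma^c)$, where $\sigma^c$ is an integer larger than $C\|z^c\|$. For initial states near $x^c$, the distance $\Delta$ is small, so the solution $z$ in (9) starts near $z^c$.

If the machine does not halt, Proposition 2(a) and (9) show that the inequalities corresponding to $h$ change status at arbitrarily large times. If it halts, Proposition 2(b) and (9) show that $(E_i^Tu_i)_k$ has eventually constant sign for every rectified $k$. By Theorem 2(b), the trajectory settles.

In the rational case, $x^c$ can be computed from $c$. The machine of Lemma 3 then gives (a).

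At $x^c$ itself, $\Delta=0$, so the signs of $z$ are reproduced exactly. If the machine halts after $k$ steps, Proposition 2(b) shows that the settling time is at least $k/\varepsilon\ge k$. A computable bound on that time would decide halting. This proves (b). ∎

**Corollary 1.** Fix $\mathcal G$ and $\tau>0$. All trajectories of (3) settle, for all problems satisfying Assumption 1 in all dimensions, if and only if $\mathcal G$ is detailed balanced.

*Proof.* Combine Theorem 1 with Theorem 3 for a machine that runs forever. ∎

The simulated computation can also determine which solution is reached and how fast the agents approach feasibility.

**Corollary 2.** Suppose $\mathcal G$ is not detailed balanced, and its weights and $\tau$ are rational.

(a) There is a strictly feasible rational system for which it is undecidable, given a rational initial state, whether the consensus state is the origin.

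(b) For every $\Gamma>1$, there are a strictly feasible rational system, a number $\mu>0$ and a computable family of rational initial states with the following property. From each of these states, $\max_i\operatorname{dist}(x_i(t),\mathbf X^*)$ is either $O(e^{-\mu t})$ or eventually at least a positive multiple of $e^{-\mu t/\Gamma}$. It is undecidable which alternative holds.

*Proof.* Add a variable $\psi$ to the undecidable system of Theorem 3, and give agent 1 the inequality
$$\Lambda(E_1^Tu)-\psi\le0.\tag{14}$$
For (b), also give every agent $\beta\psi\le0$, where $\beta>0$ is rational and $\tau\beta^2\le\mu/\Gamma$. For (a), omit these inequalities and put $\beta=0$.

Strict feasibility persists. The coordinate $z_0$ is not rectified, so we can choose $z^\circ$ with $\Lambda(z^\circ)<0$ and take $\psi=\Lambda(z^\circ)/2$.

Start from $x^c$ with all $\psi_i=0$. The old trajectory is unchanged until (14) is violated. By Proposition 2, this happens if and only if the machine halts. In the non-halting case, the state is therefore $O(e^{-\mu t})$.

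In either case the $\psi_i$ remain nonnegative, and $\bar\psi=\sum_iw_i\psi_i$ satisfies
$$\dot{\bar\psi}=-\tau\beta^2\bar\psi+\tau w_1\big(\Lambda(E_1^Tu_1)-\psi_1\big)^+.$$
In the halting case, $\bar\psi$ is thus eventually at least a positive multiple of $e^{-\tau\beta^2t}$. In (a), this makes the limit nonzero. In (b), every feasible point has $\psi\le0$, so $\bar\psi$ bounds the largest distance to $\mathbf X^*$ from below. ∎

**Remark 1.** Theorem 3 is stable under small perturbations of the initial state. We do not claim stability under perturbations of the inequalities, all of which are tight at the limit. Corollary 2 concerns exact initial states and individual trajectories. It does not address the worst-case rate over all initial states.

## V. Examples

*Trees.* On a tree with both directions of every edge present, the equations $w_ia_{ij}=w_ja_{ji}$ can be solved edge by edge. Theorem 1 therefore holds for all positive weights. No other strongly connected topology has this property. A one-way edge rules out detailed balance, and a cycle requires the products of its weights in the two directions to agree.

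*A real Laplacian spectrum.* Take three agents with $a_{12}=a_{21}=a_{23}=a_{31}=1$ and all other weights zero. The eigenvalues of $L$ are $0,2,2$, so linear consensus has no oscillatory mode. Nevertheless detailed balance fails, and Theorem 3 applies. In Lemma 1 one may take $\theta_{12}=\theta_{31}=1$ and $\theta_{23}=2$.

*An almost undirected triangle.* With indices modulo 3, let $a_{i,i+1}=1+\delta$ and $a_{i+1,i}=1-\delta$, where $0\le\delta\le1$. This graph is balanced in the sense of [1]. For $\delta=0$, every trajectory settles. For every rational $\delta>0$ and rational $\tau$, settling is undecidable for a suitable system of inequalities. Here $\theta_{i,i+1}=1/(2\delta)$, so the simulation becomes slower as the asymmetry decreases.

## VI. Conclusions

Strong connectivity gives asymptotic convergence of the algorithm of [1] for linear inequalities. For polyhedral problems, this can be improved to eventual constancy of the violated set exactly when the graph is detailed balanced. On every other strongly connected graph, an exponentially convergent trajectory can carry an arbitrary computation, and for rational data the settling time has no computable bound. The smallest dimension in which undecidability occurs, and the case of linearly independent constraint normals, are left open.
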